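# Exact Posterior Concentration in Random-Weighting Clustering

Claude

*Autonomous unpublished manuscript*

## 1 The random-weighting posterior

### 1.1 Objective functions

Let $y_1,y_2,\dots$ be i.i.d. from a distribution $F_*$ on $\mathbb R^d$ whose support $S$ is an infinite set. Let $W_1,W_2,\dots$ be independent standard Exponential weights, independent of the data. Write $Qg=\int g\,dQ$ and

$$F_n=\frac1n\sum_{i=1}^n\delta_{y_i},\qquad G_n=\frac1n\sum_{i=1}^nW_i\delta_{y_i},\qquad F_w=\frac{G_n}{G_n1}.$$

Thus $F_w$ is the Bayesian bootstrap (Rubin, 1981). For a finite nonempty set $A$ of centroids, put

$$f_A(y)=\min_{a\in A}|y-a|^2,\qquad \mathscr L(A,Q)=Qf_A+p(\#A).$$

We treat two penalties together.

- **RW K-means**, with $K\ge2$: $p(k)=0$ for $k\le K$, and $p(k)=\infty$ otherwise.
- **RW DP-means** (Kulis and Jordan, 2012): $p(k)=\lambda k$, with $\lambda>0$.

RW SDP-means with a fixed covariance $\Sigma_0$ is RW DP-means for the data $\Sigma_0^{-1/2}y_i$. All our results therefore cover it, with distances measured in the Mahalanobis norm.

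Let $\mathcal A(Q)$ be the family of global minimizers of $\mathscr L(\cdot,Q)$. A posterior draw $A_n^w$ is any measurable selection from $\mathcal A(F_w)$, and $\Pi_n$ denotes probability over the weights given the data. When $m_*:=F_*|y|^2<\infty$, set

$$\mathcal A_*=\mathcal A(F_*),\qquad \mathcal D(A)=\inf_{B\in\mathcal A_*}\mathcal D_{\mathcal H}(A,B),\qquad \mathcal D_n=\mathcal D(A_n^w),$$

where $\mathcal D_{\mathcal H}$ is the Hausdorff distance.

### 1.2 Beyond strong consistency

For these three procedures, Ng and Newton (n.d., Theorems 5.1 and 5.2; see also Ng, 2022) obtain $\Pi_n(\mathcal D_n>\epsilon)\to0$ almost surely under a finite second moment, together with an analogue for partitions. Those theorems give no rate. We strengthen them in three ways.

1. Under the same moment condition, we find the exact logarithmic asymptotics of $\Pi_n(\mathcal D_n>\epsilon)$. The decay is exponential in $n$ if and only if $S$ is bounded (Theorem 2.1).
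2. For shrinking neighborhoods of a unique optimum, we give upper and lower bounds with matching constants. No Hessian, margin or higher-moment condition is needed (Theorem 2.2).
3. For RW DP-means, we remove the moment condition. Its centroids in bounded regions, and its partitions, concentrate exponentially fast however heavy the tails are (Theorem 2.4). For RW K-means partitions, exponential concentration fails even with Gaussian data (Theorem 2.5).

Like the theorems they strengthen, these results concern global minimizers and do not cover the rich-gets-richer penalty.

## 2 Theoretical properties

### 2.1 Fixed neighborhoods

Let $v_k=\min_{\#A\le k}F_*f_A$, and define

$$M_n=\max_{i\le n}|y_i|,\qquad \Delta=\begin{cases}v_{K-1}-v_K&\text{for RW K-means},\\ \lambda&\text{for RW DP-means}.\end{cases}$$

Since $S$ is infinite, $\Delta>0$. For bounded $S$, also define the nondecreasing function

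$$I(\epsilon)=\inf\big\{\mathrm{KL}(F_*\|Q):Q(S)=1,\ \mathcal D(A)\ge\epsilon\text{ for some }A\in\mathcal A(Q)\big\}.$$

**Theorem 2.1 (Exact rate of strong consistency).** *Suppose $m_*<\infty$. Almost surely, the following hold for every $\epsilon>0$.*

*(a) If $S$ is unbounded, then*

$$\lim_{n\to\infty}\frac{M_n^2}{n}\log\Pi_n(\mathcal D_n>\epsilon)=-\Delta.$$

*(b) If $S$ is bounded, then $\limsup n^{-1}\log\Pi_n(\mathcal D_n>\epsilon)\le-I(\epsilon)<0$. If $F_*$ also has a density, the corresponding $\liminf$ is at least $-I(\epsilon+)$. The limit then equals $-I(\epsilon)$ for all but countably many $\epsilon$.*

The optimum need not be unique, and the constant in (a) does not depend on $\epsilon$. For a finite Gaussian mixture whose component covariances have largest eigenvalue $\varsigma^2$, we have $M_n^2\sim2\varsigma^2\log n$, so

$$\Pi_n(\mathcal D_n>\epsilon)=\exp\Big\{-(\Delta+o(1))\frac{n}{2\varsigma^2\log n}\Big\}.$$

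For a Pareto tail of index $\alpha>2$, the probability is $\exp\{-n^{1-2/\alpha+o(1)}\}$.

Jaffe (2022) extended the consistency theorem of Pollard (1981) by viewing optimal centroids as a continuous function of the distribution, and we borrow this viewpoint. His exponential upper bound for unweighted K-means concerns sampling probabilities and assumes all exponential moments of $|y|^2$. Blanchard et al. (2025) showed that, under infinite variance, a single outlier can capture a centroid. Part (a) identifies the same event as the dominant posterior error under finite variance, and finds its probability.

The reversed divergence in (b) comes from the large deviation principle for Dirichlet posteriors on compact spaces (Ganesh and O'Connell, 2000). The additional work there is to handle ties between minimizers. Belomestny et al. (2023) give sharp bounds for bounded linear functionals of Dirichlet weights.

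### 2.2 Shrinking neighborhoods

Suppose $\mathcal A_*=\{A_*\}$, where $A_*=\{a_1,\dots,a_\kappa\}$ has Voronoi cells $V_1,\dots,V_\kappa$. Ties go to the lowest index. For $h=(h_1,\dots,h_\kappa)\in\mathbb R^{d\kappa}$, write $\|h\|=\max_k|h_k|$, with dual norm $\|\cdot\|_*$. Put

$$A(h)=\{a_k+h_k:k\le\kappa\},\qquad \ell_h=f_{A(h)}-f_{A_*},$$

$$\psi(y)=2\big((y-a_k)1_{V_k}(y)\big)_{k\le\kappa},\qquad \Gamma=F_*\psi\psi'.$$

Fix $\rho>0$ with $3\rho<|a_k-a_l|$ for all $k\ne l$. Then $\mathcal D(A(h))=\|h\|$ for $\|h\|\le\rho$. We assume that $\Gamma$ is nonsingular, which is automatic when $F_*$ has a density.

The weights can move the optimum in two ways. Many small fluctuations produce a linear tilt $\xi\in\mathbb R^{d\kappa}$, while a few large weights add a nonnegative measure $\nu$ on $\{y_1,\dots,y_n\}$. Define the perturbed risk and its cost by

$$\Phi_{\xi,\nu}(h)=(F_*+\nu)\ell_h-\xi'h,\qquad J(\xi,\nu)=\tfrac12\xi'\Gamma^{-1}\xi+\nu1.$$

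The largest displacement available at cost $s$ is

$$\omega_n(s)=\max\big\{\|h\|:h\text{ minimizes }\Phi_{\xi,\nu}\text{ over }\|h\|\le\rho,\ J(\xi,\nu)\le s\big\}.$$

The maximum is attained by compactness. Let $\omega(s)\le\omega_n(s)$ be the same quantity with $\nu=0$. It does not depend on the data.

**Theorem 2.2 (Exact posterior contraction).** *Suppose $m_*<\infty$, the optimum is unique, and $\Gamma$ is nonsingular. Almost surely, for every $\eta\in(0,1)$ and every sequence $s_n\to0$ with $ns_n/\log\log n\to\infty$,*

$$\Pi_n\{\mathcal D_n>(1+\eta)\omega_n(s_n)\}\le e^{-(1-o(1))x_n},\tag{2.1}$$

$$\Pi_n\{\mathcal D_n>(1-\eta)\omega_n(s_n)\}\ge e^{-(1+o(1))x_n},\tag{2.2}$$

*where $x_n=n\min\{s_n,\Delta/M_n^2\}$. If $s_nM_n^2$ tends to $0$ or to $\infty$, then $\omega$ may replace $\omega_n$ in both bounds.*

*For deterministic $s_n\to0$ satisfying only $ns_n\to\infty$, the same bounds hold with the $o(1)$ terms tending to zero in probability.*

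**Corollary 2.3 (Nondegenerate optimum).** *Suppose in addition that $F_*\ell_h=\frac12h'Hh+o(\|h\|^2)$, with $H$ positive definite. Let $\sigma^2$ be the largest eigenvalue among the $\kappa$ diagonal $d\times d$ blocks of $H^{-1}\Gamma H^{-1}$. Almost surely, whenever $r_n\to0$ and $nr_n^2/\log\log n\to\infty$,*

$$-\log\Pi_n(\mathcal D_n>r_n)\sim\begin{cases}nr_n^2/(2\sigma^2)&\text{if }r_nM_n\to0,\\ \Delta n/M_n^2&\text{if }r_nM_n\to\infty.\end{cases}$$

Normal approximations at the scale $n^{-1/2}$ are classical under such a Hessian condition. See Pollard (1982) for K-means, Arcones and Giné (1992) for bootstrapped M-estimators, and Lyddon et al. (2019) for random weighting with smooth losses. Theorem 5.3 of Ng and Newton gives one for a fixed partition. Corollary 2.3 lets the partition vary and shows where the Gaussian tail ends. Beyond radii of order $1/M_n$, the tail exponent stops growing to first order.

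### 2.3 Partitions and number of clusters

Without a second moment, $\mathscr L(A,F_*)$ is infinite for every finite $A$. As in Blanchard et al. (2025), we then compare differences of losses. We also allow infinitely many centroids.

Borrowing a term from statistical mechanics, call a nonempty locally finite set $A$ a *ground state* if, for every nonempty $B$ differing from $A$ in finitely many points, $f_A-f_B$ is $F_*$-integrable and

$$F_*(f_A-f_B)\le\lambda\{\#(B\setminus A)-\#(A\setminus B)\}.\tag{2.3}$$

Let $\mathcal G_*$ be the family of ground states. We identify sets with their counting measures and use vague convergence. This means that centroids converge one by one in bounded regions, without merging.

When $F_*$ has a density, we compare Voronoi partitions by their misclassification probability,

$$\mathcal D_{\mathcal P}(A,B)=1-\sup\sum_jF_*\{V_A(a_j)\cap V_B(b_j)\}.$$

Here $V_A(a)$ is the cell of $a$, and the supremum runs over finite lists of distinct $a_j\in A$ and distinct $b_j\in B$. We use $F_*$ where Ng and Newton use Lebesgue measure, because cells may be unbounded. The distance to a family is the infimum over its members.

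**Theorem 2.4 (RW DP-means without moments).** *Consider RW DP-means, with no moment assumption. Then $\mathcal G_*$ is nonempty, and $\mathcal G_*=\mathcal A_*$ if $m_*<\infty$. Almost surely, for every vaguely open $O\supset\mathcal G_*$, there is $c>0$ such that*

$$\Pi_n(A_n^w\notin O)\le e^{-cn}\quad\text{for all large }n.$$

*If $F_*$ has a density, such a bound also holds for $\Pi_n\{\mathcal D_{\mathcal P}(A_n^w,\mathcal G_*)>\epsilon\}$, for every $\epsilon>0$.*

**Theorem 2.5 (Effect of the farthest observation).** *Suppose $m_*<\infty$ and $S$ is unbounded. The following hold almost surely.*

*(a) For RW K-means, suppose $F_*$ has a density, and let $\pi_*>0$ be the smallest cell probability among the members of $\mathcal A_*$. For $0<\epsilon<\pi_*$,*

$$\log\Pi_n\{\mathcal D_{\mathcal P}(A_n^w,\mathcal A_*)>\epsilon\}\sim-\Delta n/M_n^2.$$

*(b) For RW DP-means, suppose every member of $\mathcal A_*$ has $\kappa_*$ points. Then*

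$$\log\Pi_n(\#A_n^w>\kappa_*)\sim-\lambda n/M_n^2,$$

*whereas $\Pi_n(\#A_n^w<\kappa_*)\le e^{-cn}$ for some $c>0$ and all large $n$.*

## 3 Proofs for fixed neighborhoods

### 3.1 Probability space and preliminary facts

We fix a data sequence in $S$ for which $F_n\to F_*$ weakly. When $m_*<\infty$, we also require $F_n|y|^2\to m_*$. These properties hold almost surely, and together they imply

$$M_n\to\sup_S|y|,\qquad M_n^2/n\to0,\qquad F_ng\to F_*g$$

for every $F_*$-a.e. continuous $g$ of at most quadratic growth. Constants $c,C>0$ may change from line to line but do not depend on $n$.

We use the following facts from Graf and Luschgy (2000, Section 4). If $Q$ has a finite second moment and at least $k$ support points, then $\min_{\#A\le k}Qf_A$ is attained. Every minimizer has exactly $k$ points. Its cells have positive mass and $Q$-null boundaries, and each centroid is the mean of its cell.

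For the rest of Section 3, assume $m_*<\infty$, except in Lemma 3.1(a)–(c). Write $\mathscr L_*=\min_A\mathscr L(A,F_*)$. For both penalties,

$$\min_B\{F_*f_B+p(\#B+1)\}=\mathscr L_*+\Delta.\tag{3.1}$$

For $A,B$ in a fixed bounded region,

$$|f_A(y)-f_B(y)|\le C(1+|y|)\mathcal D_{\mathcal H}(A,B).\tag{3.2}$$

The function $f_B-|y|^2$ is continuous and grows at most linearly. Hence, by (3.2) and uniform integrability,

$$Q_j\to F_*\text{ weakly},\quad Q_j|y|^2\to m_*+t,\quad \mathcal D_{\mathcal H}(B_j,B)\to0\quad\Longrightarrow\quad Q_jf_{B_j}\to F_*f_B+t.\tag{3.3}$$

Parts (a) and (b) of the first lemma are standard devices for Dirichlet weights. Related bounds for weighted means appear in Riou and Honda (2020) and Baudry et al. (2021).

**Lemma 3.1 (Tail bounds for the weights).**

*(a) If $g>0$ on the data, then $\Pi_n(F_wg\le1)\le\exp(-nF_n\log g)$.*

*(b) If $\nu$ is a nonnegative measure on the data, then $\Pi_n(G_n\in E)\ge e^{-n\nu1}\,\Pi_n(G_n+\nu\in E)$ for every measurable $E$.*

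*(c) For each weak neighborhood $U$ of $F_*$, there is $c>0$ with $\Pi_n(F_w\notin U)\le e^{-cn}$ for large $n$.*

*(d) If $m_*<\infty$, $S$ is unbounded and $t>0$, then $\Pi_n(F_w|y|^2\ge m_*+t)\le\exp\{-(t-o(1))n/M_n^2\}$.*

*Proof of Lemma 3.1.* (a) The event is $\sum_iW_i(1-g(y_i))\ge0$. Apply Markov's inequality and $\mathbb Ee^{(1-g)W}=1/g$.

(b) Write $\nu=\sum_i\nu_i\delta_{y_i}$. The event that $W_i\ge n\nu_i$ for all $i$ has probability $e^{-n\nu1}$. By lack of memory, the conditional law of $G_n$ on this event is the law of $G_n+\nu$.

(c) By a finite union bound, it suffices to treat $\{F_wu\le-\gamma\}$, where $\gamma>0$ and $u$ is bounded and continuous with $F_*u=0$. Apply (a) to $g=1+\theta(u+\gamma)$. For small $\theta>0$, we have $F_*\log g=\theta\gamma+O(\theta^2)>0$.

(d) Apply (a) to $g=1+\theta(m_*+t-|y|^2)/M_n^2$, with $0<\theta<1$. Since $\log(1+x)\ge x-C_\theta x^2$ for $x\ge-\theta$,

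$$M_n^2F_n\log g\ge\theta t-o(1)-CM_n^{-2}F_n|y|^4.$$

For every $L$, we have $M_n^{-2}F_n|y|^4\le L^4/M_n^2+F_n(|y|^21_{|y|>L})$. So this term tends to zero. Finally, let $\theta\uparrow1$. □

### 3.2 Unbounded support

The next two lemmas show that $\Delta$ is exactly the excess second moment needed to displace the optimum.

**Lemma 3.2 (Stability below the threshold).** *Suppose $Q_j\to F_*$ weakly, $\limsup Q_j|y|^2<m_*+\Delta$, and $A_j\in\mathcal A(Q_j)$. Along a subsequence, $A_j\to A\in\mathcal A_*$ in Hausdorff distance and $\#A_j=\#A$.*

*Proof of Lemma 3.2.* Pass to a subsequence with $Q_j|y|^2\to m_*+t$, where $0\le t<\Delta$. Comparison with a member of $\mathcal A_*$ and (3.3) give

$$\limsup\mathscr L(A_j,Q_j)\le\mathscr L_*+t.$$

We may therefore assume that $\#A_j=k$ is constant, and that each centroid converges or escapes to infinity. The set $A$ of finite limits is nonempty, since otherwise $Q_jf_{A_j}\to\infty$. As $f_{A_j}\to f_A$ locally uniformly, $\liminf Q_jf_{A_j}\ge F_*f_A$.

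If $k>\#A$, then (3.1) gives $\liminf\mathscr L(A_j,Q_j)\ge\mathscr L_*+\Delta$, a contradiction. Thus $k=\#A$ and $A_j\to A$. Now (3.3) gives $\mathscr L(A,F_*)+t\le\mathscr L_*+t$. □

Taking $Q_j=F_*$ shows that $\mathcal A_*$ is compact.

**Lemma 3.3 (Escape of a centroid).** *If $S$ is unbounded, then for every $L>0$,*

$$\Pi_n\Big(\max_{a\in A_n^w}|a|>L\Big)\ge\exp\{-(\Delta+o(1))n/M_n^2\}.$$

*Proof of Lemma 3.3.* Fix $t>\Delta$ and an observation $z_n$ with $|z_n|=M_n$. Put $\nu_n=tM_n^{-2}\delta_{z_n}$, and let $Q_n$ be $G_n+\nu_n$ normalized to mass one.

For $g$ of at most quadratic growth, $G_ng$ has variance $F_ng^2/n=O(M_n^2/n)\to0$. Thus, in probability over the weights, $Q_n\to F_*$ weakly and $Q_n|y|^2\to m_*+t$. If $B$ attains (3.1), then also

$$\mathscr L(B\cup\{z_n\},Q_n)\le F_wf_B+p(\#B+1)\to\mathscr L_*+\Delta.$$

We claim that, with probability tending to one, no member of $\mathcal A(Q_n)$ lies within the ball of radius $L$. Otherwise, pass to a subsequence on which the exceptional probability is bounded below and the convergences above are almost sure. For some weight sequence, these convergences hold and there are infinitely many minimizers $A_n$ in the ball. Their sizes are bounded, so they converge along a further subsequence. Then (3.3) gives $\liminf\mathscr L(A_n,Q_n)\ge\mathscr L_*+t$, contradicting the last display.

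Lemma 3.1(b) now gives the lower bound $(1-o(1))e^{-tn/M_n^2}$. Let $t\downarrow\Delta$. □

*Proof of Theorem 2.1(a).* Let $E_\epsilon$ be the event that $A_n^w$ is within $\epsilon$ of a member of $\mathcal A_*$ of the same size. Fix $0<t<\Delta$. By Lemma 3.2, there is a weak neighborhood $U$ of $F_*$ such that $F_w\in U$ and $F_w|y|^2\le m_*+t$ together imply $E_\epsilon$. For bounded $S$, the second condition follows from the first once $U$ is small. Lemma 3.1(c) and (d), with $t\uparrow\Delta$, give

$$\Pi_n(E_\epsilon^c)\le\begin{cases}\exp\{-(\Delta-o(1))n/M_n^2\}&\text{if }S\text{ is unbounded},\\ e^{-cn}&\text{if }S\text{ is bounded}.\end{cases}\tag{3.4}$$

The matching lower bound follows from Lemma 3.3 and the compactness of $\mathcal A_*$. □

### 3.3 Bounded support

All measures in this subsection are probability measures on the compact set $S$. Let $\mathcal K$ be the compact family of nonempty subsets of the convex hull of $S$ with at most $k_0$ points. Here $k_0=K$ for RW K-means, and $k_0=1+\mathrm{diam}(S)^2/\lambda$ for RW DP-means. This family contains $A_n^w$ for large $n$, and contains $\mathcal A(Q)$ whenever $Q$ has support $S$.

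The objective is jointly lower semicontinuous, and continuous in $Q$. Therefore

$$\{(A,Q):A\in\mathcal K\cap\mathcal A(Q)\}\quad\text{is compact}.\tag{3.5}$$

**Lemma 3.4 (Breaking ties).** *Suppose $F_*$ has a density, $Q$ has support $S$, and some $A\in\mathcal A(Q)$ has $\mathcal D(A)>\epsilon$. Then there is $Q'$ such that, for all small $\theta>0$, every minimizer $B$ for $Q_\theta=(1-\theta)Q+\theta Q'$ has $\mathcal D(B)>\epsilon$.*

*Proof of Lemma 3.4.* Put $l_B=f_B+p(\#B)$ and $\mathcal B=\{B\in\mathcal A(Q):\mathcal D(B)\le\epsilon\}$. If $\mathcal B$ is empty, take $Q'=Q$. Otherwise $\mathcal B$ is compact. The function $l_B(y)$ is continuous on $\mathcal B\times S$, because $p(\#B)=\mathscr L(A,Q)-Qf_B$ there. We claim that some $Q'$ satisfies

$$\min_{B\in\mathcal B}Q'(l_B-l_A)>0.\tag{3.6}$$

If not, the minimax theorem supplies a probability measure $\pi$ on $\mathcal B$ with $\phi:=l_A-\int l_B\,d\pi\ge0$ on $S$. Since $Q\phi=0$ and $\phi$ is continuous, $\phi=0$ on $S$.

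Let $q_B(y)$ be the point of $B$ nearest to $y$. Let $S'$ consist of those $y\in S$ at which the nearest point is unique for $A$ and for $\pi$-a.e. $B$. By Fubini's theorem, $Q(S')=F_*(S')=1$. At points of $S'$, the function $\phi$ is differentiable with gradient $2(\int q_B\,d\pi-q_A)$, and this gradient is continuous on $S'$. It vanishes at the Lebesgue density points of $S$ in $S'$. These points have full $F_*$-measure, so they are dense in $S$. Hence

$$\int q_B\,d\pi=q_A\quad\text{on }S'.$$

Set $v=\int Q|q_B-q_A|^2\,d\pi$. Expanding $|y-q_B|^2$ around $q_A$ gives $\int Qf_B\,d\pi=Qf_A+v$. On the other hand, centroids are cell means, so $Qf_B=Q|y|^2-Q|q_B|^2$ for every $B\in\mathcal A(Q)$. This gives $\int Qf_B\,d\pi=Qf_A-v$. Thus $v=0$. All cells have positive mass, so $B=A$ for $\pi$-a.e. $B$. Since $A\notin\mathcal B$, this contradiction proves (3.6).

Now suppose $B_\theta\in\mathcal A(Q_\theta)$ and $\mathcal D(B_\theta)\le\epsilon$ along a sequence $\theta\to0$. We have $Q_\theta(l_{B_\theta}-l_A)\le0\le Q(l_{B_\theta}-l_A)$, and so $Q'(l_{B_\theta}-l_A)\le0$. By (3.5) and lower semicontinuity, a limit point of $B_\theta$ belongs to $\mathcal B$ and violates (3.6). □

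*Proof of Theorem 2.1(b).* Let $\mathcal C$ consist of those $Q$ having a minimizer $A\in\mathcal K$ with $\mathcal D(A)\ge\epsilon$. By (3.5), $\mathcal C$ is compact, and it excludes $F_*$. Finite divergence forces $Q$ to have support $S$, so $I(\epsilon)=\inf_{Q\in\mathcal C}\mathrm{KL}(F_*\|Q)$. This is positive by lower semicontinuity.

Fix $c<I(\epsilon)$, and recall that $\mathrm{KL}(F_*\|Q)=\sup_{u\in C(S)}\{F_*u-\log Qe^u\}$. For each $Q\in\mathcal C$, there is thus a continuous $g>0$ with $Qg<1$ and $F_*\log g>c$. Finitely many of the open sets $\{Q:Qg<1\}$ cover $\mathcal C$. Lemma 3.1(a), with $c\uparrow I(\epsilon)$, gives the upper bound.

For the lower bound, take $Q$ with finite divergence and a minimizer at distance greater than $\epsilon$. By Lemma 3.4 and (3.5), each $Q_\theta$ with small $\theta$ has a neighborhood $U$ such that $F_w\in U$ implies $\mathcal D_n>\epsilon$ for large $n$.

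Partition $S$ into the Voronoi cells $P_j$ of a sufficiently fine finite net in $S$. Then $F_w\in U$ whenever the vector $(F_wP_j)_j$ is close enough to $(Q_\theta P_j)_j$. The former vector is Dirichlet with parameters $nF_nP_j$, and $F_nP_j\to F_*P_j>0$. Stirling's formula applied to its density gives

$$\liminf\frac1n\log\Pi_n(F_w\in U)\ge-\sum_jF_*P_j\log\frac{F_*P_j}{Q_\theta P_j}\ge-\mathrm{KL}(F_*\|Q)+\log(1-\theta).$$

Let $\theta\downarrow0$ and optimize over $Q$. □

## 4 Proofs for shrinking neighborhoods

### 4.1 Empirical processes

Let $\mathcal F$ consist of the functions $1_P$ and $y^{(j)}1_P$, where $y^{(j)}$ is a coordinate and $P$ is an intersection of at most $\kappa$ open or closed half-spaces. For a signed measure $\mu$, write $\|\mu\|_{\mathcal F}=\sup_{g\in\mathcal F}|\mu g|$.

For all but finitely many $t\in[0,1]$, the derivative of $t\mapsto f_{A(th)}(y)$ is $-2(y-a_k-th_k)'h_k$, where $k$ indexes the cell of $A(th)$ containing $y$. Integrating in $t$ gives the first of the following bounds, and the second is immediate:

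$$|\mu\ell_h|\le C\|h\|\|\mu\|_{\mathcal F}\quad(\|h\|\le\rho),\qquad\|\mu\psi\|_*\le C\|\mu\|_{\mathcal F}.\tag{4.1}$$

The class $\mathcal F$ is a finite union of VC-subgraph classes with square-integrable envelope $1+|y|$. It is therefore Donsker, so $\|F_n-F_*\|_{\mathcal F}=O_P(n^{-1/2})$. The law of the iterated logarithm for such classes (Dudley and Philipp, 1983) gives

$$\|F_n-F_*\|_{\mathcal F}=O\big(\sqrt{\log\log n/n}\big)\quad\text{almost surely}.$$

Now let $\mu=n^{-1}\sum_i\alpha_i(W_i-1)\delta_{y_i}$, with constants $\alpha_i\in[0,2]$. Symmetrization and the entropy bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14) give

$$\mathbb E\|\mu\|_{\mathcal F}\le C\sqrt{F_n(1+|y|)^2/n}=O(n^{-1/2}).\tag{4.2}$$

We also use the following inequality of Bobkov and Ledoux (1997). If a Lipschitz function $Z$ of independent standard Exponentials satisfies $\sum_i|\partial_iZ|^2\le a^2$ and $\max_i|\partial_iZ|\le b$, then $\Pr(Z\ge\mathbb EZ+x)\le\exp\{-c\min(x^2/a^2,x/b)\}$, with $c$ universal. For a class $\mathcal E$ with envelope $e$, this yields

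$$\Pi_n\big(\|\mu\|_{\mathcal E}\ge\mathbb E\|\mu\|_{\mathcal E}+x\big)\le\exp\Big[-cn\min\Big\{\frac{x^2}{F_ne^2},\frac{x}{\max_{i:\alpha_i\ne0}e(y_i)}\Big\}\Big].\tag{4.3}$$

### 4.2 Two deterministic lemmas

**Lemma 4.1 (Small remainder).** *For $0<\delta\le\rho$, the class*

$$\mathcal E_\delta=\{(\ell_h+\psi'h)/\|h\|:0<\|h\|\le\delta\}$$

*has an envelope $e_\delta\le C(1+|y|)$ with $\lim_{\delta\to0}\limsup_nF_ne_\delta^2=0$.*

*Proof of Lemma 4.1.* Let $N_\delta$ be the closed set where the distances to the two nearest points of $A_*$ differ by at most $2\delta$. Take $N_\delta=\emptyset$ if $\kappa=1$. Outside $N_\delta$, the nearest index $k$ does not change, so $\ell_h+\psi'h=|h_k|^2$. By (3.2), we may take $e_\delta=\delta+C(1+|y|)1_{N_\delta}$. Upper semicontinuity and uniform integrability give $\limsup_nF_ne_\delta^2\le F_*e_\delta^2$. This tends to zero because the optimal cells have $F_*$-null boundaries. □

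The next lemma takes the place of a curvature assumption. It compares a perturbed minimizer with an exact minimizer under a slightly larger tilt.

**Lemma 4.2 (Absorbing a remainder).** *Let $0\le\gamma<\beta$ and $\omega_n(s)\le\delta\le\rho$. Suppose $\hat h$ minimizes $\Phi_{\xi,\nu}+\zeta$ over $\|h\|\le\delta$, where $|\zeta(h)|\le\gamma\|h\|$. If $J(\xi+\beta u,\nu)\le s$ whenever $\|u\|_*\le1$, then*

$$\|\hat h\|\le\frac{\beta+\gamma}{\beta-\gamma}\,\omega_n(s).$$

*When $\nu=0$, the statement also holds with $\omega$ in place of $\omega_n$ throughout.*

*Proof of Lemma 4.2.* Choose $u$ with $\|u\|_*=1$ and $u'\hat h=\|\hat h\|$. Let $\tilde h$ minimize $\Phi_{\xi+\beta u,\nu}$ over $\|h\|\le\rho$, so that $\|\tilde h\|\le\omega_n(s)\le\delta$. The two optimality properties give

$$\beta(\|\hat h\|-\|\tilde h\|)\le\Phi_{\xi,\nu}(\hat h)-\Phi_{\xi,\nu}(\tilde h)\le\gamma(\|\hat h\|+\|\tilde h\|).$$

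Rearrange. If $\nu=0$, then $\|\tilde h\|\le\omega(s)$. □

We apply the lemma with $\gamma=\eta\beta/3$, for which the factor is at most $1+\eta$.

### 4.3 Matching bounds

*Proof of Theorem 2.2.* Put $t_n=\sqrt{s_n}$. We use the lower restriction on $s_n$ only through

$$ns_n\to\infty,\qquad\|F_n-F_*\|_{\mathcal F}=o(t_n).\tag{4.4}$$

The argument works along any subsequence, so the assertion in probability follows by extracting subsequences on which (4.4) holds almost surely. We may likewise assume $s_nM_n^2\to\tau\in[0,\infty]$. Note that $x_n\to\infty$, and that $\tau>0$ forces $S$ to be unbounded.

If $\tau<\infty$, then $\omega_n(s_n)\to0$. Indeed, $J(\xi,\nu)\le s_n$ implies

$$\sup_{\|h\|\le\rho}|\nu\ell_h-\xi'h|\le C\{s_n(1+M_n)+t_n\}\to0,$$

while $F_*\ell_h$ is continuous and positive for $h\ne0$.

For fixed $\delta\le\rho$, (3.4) gives

$$\Pi_n(E_\delta^c)\le e^{-(1-o(1))x_n}.\tag{4.5}$$

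On $E_\delta$, we have $A_n^w=A(\hat h)$, where $\hat h$ minimizes $G_n\ell_h$ over $\|h\|\le\delta$.

**Upper bound when $\tau=\infty$.** Use Lemma 4.2 with $\xi=0$, $\nu=0$, $\delta=\rho$, $\zeta(h)=(G_n-F_*)\ell_h$, and $\beta$ a small constant multiple of $t_n$. By (4.1) and (4.4), it gives $\mathcal D_n\le(1+\eta)\omega(s_n)$ on $E_\rho$, unless $\|G_n-F_n\|_{\mathcal F}>ct_n$.

By (4.2) and (4.3), the latter event has probability at most $\exp\{-cn\min(t_n^2,t_n/M_n)\}$. The magnitude of this exponent, divided by $x_n$, tends to infinity. Together with (4.5), this proves (2.1) for $\omega$, and hence for $\omega_n$.

**Upper bound when $\tau<\infty$.** We first choose a set $T_n$ of indices of extreme observations such that

$$\#T_n=o(ns_n),\qquad t_n\max_{i\notin T_n}(1+|y_i|)\to0.\tag{4.6}$$

If $\tau=0$, take $T_n=\emptyset$. If $\tau>0$, then for each fixed $a>0$,

$$\#\{i\le n:|y_i|>aM_n\}\le\frac{n}{a^2M_n^2}F_n(|y|^21_{|y|>aM_n})=o(ns_n).$$

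So $T_n=\{i\le n:|y_i|>a_nM_n\}$ works when $a_n\to0$ slowly enough. Since $1+M_n=O(1/t_n)$, (4.6) implies

$$\frac1n\sum_{i\in T_n}(1+|y_i|)=o(t_n),\qquad\frac1n\sum_{i\in T_n}(1+|y_i|)^2\to0.\tag{4.7}$$

Define

$$\nu=\frac1n\sum_{i\in T_n}W_i\delta_{y_i},\qquad\mu=\frac1n\sum_{i\notin T_n}(W_i-1)\delta_{y_i},\qquad\xi=\mu\psi.$$

By (4.1), (4.4) and (4.7), for $\|h\|\le\delta$,

$$G_n\ell_h=\Phi_{\xi,\nu}(h)+\zeta(h),\qquad|\zeta(h)|\le\{\|\mu\|_{\mathcal E_\delta}+o(t_n)\}\|h\|,\tag{4.8}$$

where the $o(t_n)$ term does not depend on the weights.

Next we bound the cost $J(\xi,\nu)$. For a fixed vector $\theta$, (4.6) and (4.7) give

$$\log\mathbb Ee^{nt_n\theta'\xi}=\sum_{i\notin T_n}\big\{-\log(1-t_n\theta'\psi(y_i))-t_n\theta'\psi(y_i)\big\}=ns_n\big\{\tfrac12\theta'\Gamma\theta+o(1)\big\}.$$

For $0<b<1$, we also have $\log\mathbb Ee^{bn\nu1}=-\#T_n\log(1-b)=o(ns_n)$. Apply Chernoff's bound, using a finite net of directions for $\Gamma^{-1/2}\xi$. For every $a\ge0$, we obtain

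$$\Pi_n\big(\tfrac12\xi'\Gamma^{-1}\xi\ge as_n\big)\le e^{-(a-o(1))ns_n},\qquad\Pi_n(\nu1\ge as_n)\le e^{-(a-o(1))ns_n}.$$

The variables $\xi$ and $\nu$ are independent. Split the values of $\nu1/s_n$ below one into finitely many short intervals and multiply the two bounds. For each $\epsilon\in(0,1)$, this gives

$$\Pi_n\{J(\xi,\nu)>(1-\epsilon)s_n\}\le e^{-(1-\epsilon-o(1))ns_n}.\tag{4.9}$$

Outside this event, the cost condition of Lemma 4.2 holds with $\beta=c_\epsilon t_n$, for a constant $c_\epsilon>0$. Put $\gamma=\eta\beta/3$. By (4.1) and (4.2), $\mathbb E\|\mu\|_{\mathcal E_\delta}=o(t_n)$. By (4.3), (4.6) and Lemma 4.1, we can fix $\delta$ so small that, for large $n$,

$$\Pi_n(\|\mu\|_{\mathcal E_\delta}>\gamma/2)\le e^{-ns_n}.\tag{4.10}$$

Outside the events in (4.5), (4.9) and (4.10), Lemma 4.2 and (4.8) give $\mathcal D_n\le(1+\eta)\omega_n(s_n)$. Since $x_n\le ns_n$, letting $\epsilon\downarrow0$ proves (2.1). If $\tau=0$, then $\nu=0$, so the conclusion holds with $\omega$.

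**Lower bound.** It suffices to treat $\omega_n$, since $\omega\le\omega_n$. If $\tau\ge\Delta$, then $x_n\sim\Delta n/M_n^2$, and (2.2) follows from Theorem 2.1(a) with $\epsilon=\rho$. So assume $\tau<\Delta$, in which case $x_n=ns_n$ for large $n$.

Let $(\xi_n,\nu_n,h_n)$ attain $\omega_n=\omega_n(s_n)$. We have $\omega_n>0$: since $F_*\psi=0$ and $\ell_h\le-\psi'h+\|h\|^2$, zero does not minimize $\Phi_{\xi,0}$ when $\xi\ne0$. Choose $u_n$ with $\|u_n\|_*=1$ and $u_n'h_n=\omega_n$. Pass to a subsequence on which $\xi_n/t_n\to z$ and $u_n\to u$.

Fix $b\in(0,1)$. Clipping $\psi'\Gamma^{-1}(z+bu)$ at a high level gives a bounded, $F_*$-a.e. continuous function $g$ with

$$\|F_*(g\psi)-z-bu\|_*<b\eta/4,\qquad F_*g^2\le(z+bu)'\Gamma^{-1}(z+bu).$$

Under a new law $\widetilde\Pi_n$, let the weights be independent Exponentials with means $\alpha_i=1+t_ng(y_i)$. Then $G_n=F_n+t_ngF_n+\tilde\mu$, where $\|\tilde\mu\|_{\mathcal F}$ has mean $O(n^{-1/2})$ by (4.2). Since $\omega_n\to0$, Lemma 4.1 gives

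$$F_n(g\ell_h)=-F_*(g\psi)'h+o(1)\|h\|\quad\text{uniformly for }\|h\|\le\omega_n.$$

Thus, with $\widetilde\Pi_n$-probability tending to one, all such $h$ satisfy

$$\big|(G_n+\nu_n)\ell_h-\Phi_{\xi_n,\nu_n}(h)+bt_nu_n'h\big|\le\tfrac13b\eta t_n\|h\|.$$

As $h_n$ minimizes $\Phi_{\xi_n,\nu_n}$, every $h$ with $\|h\|\le(1-\eta)\omega_n$ then has

$$(G_n+\nu_n)(\ell_h-\ell_{h_n})\ge\tfrac13b\eta t_n\omega_n>0.$$

This excludes minimizers for the normalized measure $G_n+\nu_n$ that have $\kappa$ points and lie within $(1-\eta)\omega_n$ of $A_*$. A set with fewer points cannot be so close to $A_*$. A set with more points is possible only for RW DP-means. It pays at least $\lambda$ more than $A_*$, while by (3.2) it gains at most $C\omega_n(G_n+\nu_n)(1+|y|)/G_n1$. This gain tends to zero in $\widetilde\Pi_n$-probability.

Let $\mathcal O_n$ be the event that every minimizer for the normalized $G_n+\nu_n$ is farther than $(1-\eta)\omega_n$ from $A_*$. We have shown that $\widetilde\Pi_n(\mathcal O_n)\to1$. Moreover,

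$$\mathrm{KL}(\widetilde\Pi_n\|\Pi_n)=\sum_i(\alpha_i-1-\log\alpha_i)=ns_n\{\tfrac12F_*g^2+o(1)\}.$$

The data-processing inequality gives

$$-\log\Pi_n(\mathcal O_n)\le\{\mathrm{KL}(\widetilde\Pi_n\|\Pi_n)+\log2\}/\widetilde\Pi_n(\mathcal O_n).$$

Combining this with Lemma 3.1(b) and $J(\xi_n,\nu_n)\le s_n$, we obtain

$$-\log\Pi_n\{\mathcal D_n>(1-\eta)\omega_n\}\le n\nu_n1+ns_n\{\tfrac12F_*g^2+o(1)\}\le ns_n\{1+Cb+o(1)\}.$$

Here $C$ does not depend on $b$. Let $b\downarrow0$. □

*Proof of Corollary 2.3.* As $\xi\to0$, every minimizer $h$ of $\Phi_{\xi,0}$ tends to zero. Comparison with zero gives $h=O(|\xi|)$. Comparison with $H^{-1}\xi$ then gives $h=H^{-1}\xi+o(|\xi|)$. Maximizing over $\xi'\Gamma^{-1}\xi\le2s$ yields $\omega(s)\sim\sigma\sqrt{2s}$. Apply Theorem 2.2 with $s_n=r_n^2/\{2\sigma^2(1\pm2\eta)^2\}$, and let $\eta\downarrow0$. □

## 5 Proofs for partitions

### 5.1 Removing the moment condition

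A DP-means optimum must open a new cluster for any distant group with a large loss. This gives a tail bound on the observations that can influence a bounded region, whatever their distribution. Write $\mathbb B_L$ for the closed ball of radius $L$ about zero.

**Lemma 5.1 (Weak stability of DP-means).** *Let $Q_j\to F_*$ weakly, with each $Q_j$ finitely supported, and let $A_j$ be a DP-means minimizer for $Q_j$. Then a subsequence of $A_j$ converges vaguely to a ground state.*

*Proof of Lemma 5.1.* Adding a centroid $b$ cannot improve the objective, so

$$Q_j\big(f_{A_j}-|y-b|^2\big)_+\le\lambda\quad\text{for every }b.\tag{5.1}$$

By tightness, some fixed ball has $Q_j$-mass at least $1/2$ for all $j$. Taking $b=0$ in (5.1) then shows that every $A_j$ meets a fixed ball $\mathbb B_{L_0}$.

Let $U_j=\{y:f_{A_j}(y)\ge|y|^2/4\}$. The shell $\{t\le|y|<2t\}$ is covered by $C_d$ balls of radius $t/4$. If $y\in U_j$ lies in the shell and in such a ball with center $b$, then $f_{A_j}(y)-|y-b|^2\ge3t^2/16$. By (5.1), the part of $U_j$ in the shell has mass at most $C/t^2$. Summing over dyadic shells gives

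$$Q_j\big(|y|1_{U_j}1_{|y|\ge t}\big)\le C/t.$$

Fix $L\ge L_0$. Let $A_j'$ be any finite set that meets $\mathbb B_L$ and agrees with $A_j$ outside it. Everywhere, $|f_{A_j}-f_{A_j'}|\le4L|y|+L^2$. If $|y|\ge2L$ and $y\notin U_j$, the nearest point of $A_j$ is closer than all of $\mathbb B_L$, so the difference is zero. Therefore

$$Q_j\big(|f_{A_j}-f_{A_j'}|1_{|y|\ge t}\big)\le C_L/t\qquad(t\ge2L).\tag{5.2}$$

Take $A_j'=\{0\}\cup(A_j\setminus\mathbb B_L)$. Optimality and (5.2) show that $\#(A_j\cap\mathbb B_L)$ is bounded in $j$. A subsequence thus converges vaguely to a locally finite integer-valued measure $N$, with nonempty support $A$.

Let $B\ne\emptyset$ differ from $A$ in finitely many points. Choose $L\ge L_0$ so that the interior of $\mathbb B_L$ meets $B$ and contains $A\triangle B$, and so that its boundary misses $A$. Set $A_j'=(B\cap\mathbb B_L)\cup(A_j\setminus\mathbb B_L)$. Then $f_{A_j}-f_{A_j'}\to f_A-f_B$ locally uniformly. By weak convergence and (5.2), the limit is $F_*$-integrable and the integrals converge. Optimality of $A_j$ gives

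$$F_*(f_A-f_B)\le\lambda\{\#(B\cap\mathbb B_L)-N(\mathbb B_L)\}.$$

Taking $B=A$ and arbitrarily large $L$ shows that $N$ has no multiple points. The display is then (2.3). □

We need one more observation. If $F_*$ has a density, then

$$A_j\to A\ne\emptyset\text{ vaguely}\quad\Longrightarrow\quad\mathcal D_{\mathcal P}(A_j,A)\to0.\tag{5.3}$$

Indeed, almost every $y$ has a unique nearest point $a\in A$, and is eventually assigned to the point of $A_j$ converging to $a$. Apply dominated convergence on finitely many cells of total mass close to one.

*Proof of Theorem 2.4.* Lemma 5.1 with $Q_j=F_j$ shows that $\mathcal G_*\ne\emptyset$.

Suppose $m_*<\infty$. Every $A_*\in\mathcal A_*$ satisfies (2.3). Conversely, let $A\in\mathcal G_*$ and take $B=A_*\cup(A\setminus\mathbb B_L)$, where $A_*\subset\mathbb B_L$. Since $f_B\le f_{A_*}$, (2.3) gives

$$F_*f_A+\lambda\#(A\cap\mathbb B_L)\le\mathscr L_*.$$

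Letting $L\to\infty$ shows that $A$ is finite and belongs to $\mathcal A_*$.

Return to general $F_*$. By Lemma 5.1, there is a weak neighborhood $U$ of $F_*$ such that all minimizers for finitely supported $Q\in U$ lie in $O$. If $F_*$ has a density, (5.3) lets us also require that they lie within $\epsilon$ of $\mathcal G_*$ in $\mathcal D_{\mathcal P}$. Lemma 3.1(c) completes the proof. □

### 5.2 Lost and extra clusters

*Proof of Theorem 2.5.* (a) The family $\mathcal A_*$ is compact, and all its members have $K$ points. Thus $\pi_*>0$. By (5.3), for small $\delta$ the event $E_\delta$ implies $\mathcal D_{\mathcal P}(A_n^w,\mathcal A_*)\le\epsilon$. The upper bound follows from (3.4).

For the lower bound, intersect the event in Lemma 3.3 with $\{F_w|y|^2\le m\}$, where $m=m_*+2\Delta$. By Lemma 3.1(d), the intersection still has probability at least $\exp\{-(\Delta+o(1))n/M_n^2\}$.

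Centroids are cell means, so on this event one of them has norm at most $\sqrt m$. Another has norm greater than $L$, and its cell lies outside $\mathbb B_{(L-\sqrt m)/2}$. For large $L$, that cell has $F_*$-mass less than some fixed $\epsilon'<\pi_*-\epsilon$. In any matching with an optimal partition, one optimal cell is either unmatched or matched to this distant cell. Hence $\mathcal D_{\mathcal P}(A_n^w,\mathcal A_*)\ge\pi_*-\epsilon'>\epsilon$.

(b) Choose $L$ so that every member of $\mathcal A_*$ lies in the interior of $\mathbb B_L$. Having at least $\kappa_*$ points there is a vaguely open condition. By Theorem 2.4, it fails with posterior probability at most $e^{-cn}$, which bounds $\Pi_n(\#A_n^w<\kappa_*)$.

When that condition and the event of Lemma 3.3 both hold, $\#A_n^w>\kappa_*$. Since $M_n\to\infty$, this gives the required lower bound on $\Pi_n(\#A_n^w>\kappa_*)$. The upper bound follows from (3.4). □

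## References

Arcones, M. A. and Giné, E. (1992). "On the bootstrap of M-estimators and other statistical functionals." In *Exploring the Limits of Bootstrap*. Wiley.

Baudry, D., Saux, P., and Maillard, O.-A. (2021). "From optimality to robustness: adaptive re-sampling strategies in stochastic bandits." *Advances in Neural Information Processing Systems*, 34.

Belomestny, D., Ménard, P., Naumov, A., Tiapkin, D., and Valko, M. (2023). "Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms." *arXiv:2304.03056*.

Blanchard, M., Jaffe, A. Q., and Zhivotovskiy, N. (2025). "Consistency and inconsistency in k-means clustering." *arXiv:2507.06226*.

Bobkov, S. and Ledoux, M. (1997). "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution." *Probability Theory and Related Fields*, 107: 383–400.

Dudley, R. M. and Philipp, W. (1983). "Invariance principles for sums of Banach space valued random elements and empirical processes." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 62: 509–552.

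Ganesh, A. J. and O'Connell, N. (2000). "A large-deviation principle for Dirichlet posteriors." *Bernoulli*, 6: 1021–1034.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Jaffe, A. Q. (2022). "Asymptotic theory of geometric and adaptive k-means clustering." *arXiv:2202.13423*. First version titled "Strong consistency for a class of adaptive clustering procedures."

Kulis, B. and Jordan, M. I. (2012). "Revisiting k-means: new algorithms via Bayesian nonparametrics." *Proceedings of the 29th International Conference on Machine Learning*.

Lyddon, S., Holmes, C., and Walker, S. (2019). "General Bayesian updating and the loss-likelihood bootstrap." *Biometrika*, 106: 465–478.

Ng, T. L. (2022). *Random Weighting in LASSO Regression and in Discrete Mixture Models*. Ph.D. thesis, University of Wisconsin-Madison.

Ng, T. L. and Newton, M. A. (n.d.). "Random weighting in finite or countable mixture models." Manuscript and supplementary material. Theorem numbers follow the supplement.

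Pollard, D. (1981). "Strong consistency of K-means clustering." *The Annals of Statistics*, 9: 135–140.

Pollard, D. (1982). "A central limit theorem for k-means clustering." *The Annals of Probability*, 10: 919–926.

Riou, C. and Honda, J. (2020). "Bandit algorithms based on Thompson sampling for bounded reward distributions." *Proceedings of the 31st International Conference on Algorithmic Learning Theory*.

Rubin, D. B. (1981). "The Bayesian bootstrap." *The Annals of Statistics*, 9: 130–134.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
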